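# Optimal Gaussian Approximation of Local Empirical Processes over Polynomial Ranges of Bandwidth Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** The local empirical process in $\mathbb R^d$, $d\ge2$, indexed by a bounded VC type class of functions, is studied simultaneously for all bandwidth matrices $h$ with $\|h\|\le\rho_n\to0$ and $|\det h|\ge v_n$. Here $\rho_n=n^{-\alpha+o(1)}$, $v_n=n^{-\gamma+o(1)}$ and $0\le d\alpha<\gamma<1$. The center is fixed or ranges over a ball, near which the density is continuous and positive. A functional law of the logarithm holds throughout this range, but the corresponding strong invariance principle holds only up to an explicit threshold. Beyond the threshold the smallest possible almost sure error of a Gaussian approximation is determined, with its exact constant. It is attained by an adaptive coupling, which also gives the sharp bound $(2\sqrt\kappa+o(1))\sqrt{\log n}$ for the empirical process on any $n^{1+\kappa}$ uniformly bounded functions of variance at most one.

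## 1. INTRODUCTION AND STATEMENTS OF MAIN RESULTS

Einmahl and Mason (1997) studied a local empirical process whose window is generated by a general transformation $h$ of $\mathbb R^d$. Along a single regular sequence of transformations they approximated it by a Gaussian process, with an error negligible against its almost sure size, and deduced a compact law of the iterated logarithm. Since windows are usually chosen from the data, one would like such results for all $h$ at once. For scalar bandwidths, strong laws which are uniform in the location or the bandwidth were obtained by Mason (2004), Einmahl and Mason (2005) and Varron and Van Keilegom (2011).

Here we let $h$ run over all matrices of prescribed maximal norm and minimal determinant. The functional limit law survives, but the invariance principle breaks down when there are polynomially more distinct windows than observations. We locate this point and find the best possible approximation beyond it.

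We first fix our notation. Let $X_1,X_2,\ldots$ be i.i.d. with law $P$. Let $B_1,B_2,\ldots$ be independent $P$-Brownian bridges, that is, centered Gaussian processes on $L_2(P)$ with covariance $\operatorname{Cov}(f,g)=P(fg)-Pf\,Pg$. By a *construction* we mean any joint realization of these two sequences. Set

$$S_n(g)=\sum_{i=1}^n(g(X_i)-Pg),\qquad T_n(g)=\sum_{i=1}^nB_i(g),\qquad \Delta_n=S_n-T_n. \tag{1.1}$$

Let $d\ge2$, let $J$ be the closed unit ball of $\mathbb R^d$ and let $P_0$ be the uniform distribution on $J$. We write $\|h\|$ for the operator norm of a $d\times d$ matrix. The *windows* at stage $n$ are the elements of

$$\mathcal W_n=\{(t,h):\ t\in I,\ \|h\|\le\rho_n,\ |\det h|\ge v_n\}, \tag{1.2}$$

and we assume:

(A.i) $I$ is either a single point $\{x\}$ or a closed ball of positive radius with center $x$, and $P$ has a density $p$ which is continuous and positive on a neighborhood of $I$;

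(A.ii) $\rho_n\to0$, $\rho_n=n^{-\alpha+o(1)}$ and $v_n=n^{-\gamma+o(1)}$, where $0\le d\alpha<\gamma<1$.

The index class $\mathcal F$ of measurable functions is to satisfy:

(F.i) $\mathcal F$ is uniformly bounded, its members vanish outside $J$, and $\sigma^2:=\sup_{f\in\mathcal F}P_0f^2>0$;

(F.ii) the class $\mathcal F^*=\{f(h^{-1}(\cdot-t)):f\in\mathcal F,\ t\in\mathbb R^d,\ h\text{ invertible}\}$ is pointwise measurable and of VC type.

Pointwise measurability means that every member is a pointwise limit of a sequence from one countable subclass. VC type means that $N(\varepsilon,\mathcal F^*,L_2(Q))\le C\varepsilon^{-V}$ for some constants $C,V$, all $0<\varepsilon\le1$ and all probability measures $Q$. We use versions of the $B_i$ which are continuous on $\mathcal F^*$.

For $w=(t,h)$ put $f_w=f(h^{-1}(\cdot-t))/\sqrt{P(t+hJ)}$. The *local empirical process* and its Gaussian counterpart are

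$$L_n(f,w)=S_n(f_w)/\sqrt n,\qquad G_n(f,w)=T_n(f_w)/\sqrt n. \tag{1.3}$$

Two exponents govern our results:

$$\begin{aligned}
\nu&=(d-1)(\gamma-d\alpha), &\mu&=1-d\alpha, &&\text{if } I \text{ is a point},\\
\nu&=(d-1)(\gamma-d\alpha)+\gamma, &\mu&=1, &&\text{if } I \text{ is a ball}.
\end{aligned} \tag{1.4}$$

There are about $n^\nu$ essentially different windows, and about $n^\mu$ observations fall in their union.

Let $B(\mathcal F)$ be the space of bounded functionals on $\mathcal F$ with the supremum norm, and let $\mathcal K=\{f\mapsto P_0(f\xi):P_0\xi^2\le1\}$. Our first result describes the size of the two processes.

**Theorem 1.1** *Assume (A) and (F). With probability one, the sets*

$$\{L_n(\cdot,w)/\sqrt{2\nu\log n}:\ w\in\mathcal W_n\}$$

*converge to $\mathcal K$ in the Hausdorff distance of $B(\mathcal F)$. The same is true for $G_n$.*

Our main result says how close the two processes can be to each other. Set

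$$\mathcal E_n=\sup_{w\in\mathcal W_n}\sup_{f\in\mathcal F}|L_n(f,w)-G_n(f,w)|.$$

**Theorem 1.2** *Assume (A) and (F).*

*(a) There is a construction for which, with probability one,*

$$\limsup_{n\to\infty}\mathcal E_n/\sqrt{\log n}\le2\sigma\sqrt{(\nu-\mu)^+}. \tag{1.5}$$

*(b) For every construction, with probability one,*

$$\liminf_{n\to\infty}\mathcal E_n/\sqrt{\log n}\ge2\sigma\sqrt{(\nu-\mu)^+}. \tag{1.6}$$

**Corollary 1.1** *Under (A) and (F), a construction with $\mathcal E_n=o(\sqrt{\log n})$ a.s. exists if and only if $\nu\le\mu$. At a fixed point this condition reads*

$$(d-1)\gamma\le1+d(d-2)\alpha .$$

*It always holds for $d=2$, and it fails for some admissible $(\alpha,\gamma)$ in every dimension $d\ge3$.*

**Remark 1.1** If $\nu>2\mu$, the constant in (1.6) exceeds $\sigma\sqrt{2\nu}$. Every version of $G_n$ is then eventually farther from $L_n$ than the zero process is, although $L_n$ and $G_n$ obey the same functional limit law. At a fixed point this happens, for instance, when $d\ge4$, $\alpha=0$ and $\gamma>2/(d-1)$.

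**Example.** Let $K(u)=\phi(|u|^2)$ be a kernel vanishing outside $J$, with $\phi$ continuous and of bounded variation. Then $\mathcal F=\{K\}$ satisfies (F); see Nolan and Pollard (1987). For the density estimator

$$\hat p_n(t,h)=\frac1{n|\det h|}\sum_{i=1}^nK(h^{-1}(X_i-t))$$

our results apply to $\sqrt{n|\det h|/p(t)}\,(\hat p_n-E\hat p_n)$, with $\sigma^2$ replaced by $\int K^2$. Take $\alpha=0$ and the customary window volume $v_n=n^{-d/(d+4)}$. The invariance principle then holds at a point exactly when $d\le3$, and on a ball exactly when $d=2$.

Part (a) of Theorem 1.2 rests on a result about general finite classes. In it $P$ may be any Borel probability measure on a Polish space. Let $N_j$ be the set of integers in $(2^{j-1},2^j]$, let $\kappa\ge0$, and consider the following conditions on finite classes $\mathcal G_j$ of measurable functions, as $j\to\infty$:

(G.i) $\#\mathcal G_j\le2^{O(j)}$, $\max_{g\in\mathcal G_j}\operatorname{Var}g\le1+o(1)$, and for some $0<\beta<1$ eventually $\max_{g\in\mathcal G_j}\|g\|_\infty^2\le2^{\beta j}$;

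(G.ii) for each $\eta>0$, $\max_{g\in\mathcal G_j}\#\{g'\in\mathcal G_j:|\operatorname{Cov}(g,g')|>\eta\}\le2^{o(j)}$;

(G.iii) $\|\sum_{g\in\mathcal G_j}g^2\|_\infty\le2^{(1+\kappa+o(1))j}$;

(G.iv) $\sum_{g\in\mathcal G_j}\|g\|_\infty^2\le2^{(1+\kappa+o(1))j}$.

**Theorem 1.3** *Assume (G.i), together with either (G.ii) and (G.iii), or (G.iv). Then there is a construction for which, with probability one,*

$$\limsup_{j\to\infty}\max_{n\in N_j}\max_{g\in\mathcal G_j}|\Delta_n(g)|/\sqrt{n\log n}\le2\sqrt\kappa. \tag{1.7}$$

**Corollary 1.2** *Let $g_1,g_2,\ldots$ be uniformly bounded measurable functions with variances at most one, and let $\kappa\ge0$. There is a construction for which*

$$\limsup_{n\to\infty}\max_{a\le n^{1+\kappa}}|\Delta_n(g_a)|/\sqrt{n\log n}\le2\sqrt\kappa\quad a.s.$$

*If $P$ is uniform on $[0,1]$ and $g_a(z)=\sqrt2\cos(2\pi az)$, the corresponding lower limit is a.s. at least $2\sqrt\kappa$ for every construction.*

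**Remark 1.2** Upper bounds for Gaussian couplings of multivariate and local empirical processes are due to Massart (1989), Koltchinskii (1994), Rio (1994), Berthet and Mason (2006) and Cattaneo and Yu (2024), among others. For recent couplings of high-dimensional vectors see Cattaneo, Masini and Underwood (2026) and Ruan (2026). Chernozhukov, Chetverikov and Kato (2014) couple suprema instead of processes.

When $I$ is a ball and $\alpha=0$, our threshold $\gamma=1/d$ is where $\sqrt{nv_n}$ meets $n^{1/2-1/(2d)}$. By Beck (1985) and Massart (1989), this is up to logarithms the optimal order of $\Delta_n$ on Euclidean balls. Bounds of that precision cannot give Theorem 1.2, since by Theorem 1.1 *every* construction has $\mathcal E_n=O(\sqrt{\log n})$. We know of no earlier determination of the optimal constant in this regime.

**Remark 1.3** We do not treat nonlinear transformations or the range $nv_n=n^{o(1)}$. Along a single sequence of windows, Einmahl and Mason (1997) allow both.

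In Section 2 we prove a mean square coupling inequality, using the martingale embedding method of Eldan, Mikulincer and Zhai (2020). Section 3 contains the proofs of the main results. We generate the observations in short pieces. On each piece we couple only those functions whose accumulated errors are currently largest, and leave the orthogonal directions independent. The idea of arresting the worst constraints comes from discrepancy theory, in particular from the proof by Lovett and Meka (2015) of the theorem of Spencer (1985). The lower bound is a counting argument in the spirit of Beck (1985). It uses the fact that thin slabs of different orientations have essentially disjoint Fourier supports.

## 2. A COUPLING INEQUALITY

We write $\preceq$ for the usual order on symmetric matrices and $\mathrm{Id}$ for the identity. The letter $C$ denotes constants whose value may change.

**Proposition 2.1** *Let $Y_1,\ldots,Y_\ell$ be i.i.d. in $\mathbb R^q$ with mean zero, covariance $\Sigma\preceq\mathrm{Id}$ and $|Y_i|\le b$, where $b\ge2$. They can be defined jointly with a vector $Z\sim N(0,\ell\Sigma)$ so that, for all unit vectors $u$,*

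$$E\Big\langle\sum_{i=1}^\ell Y_i-Z,\,u\Big\rangle^2\le C_0\,b\sqrt{\ell\log b}, \tag{2.1}$$

*where $C_0$ is an absolute constant.*

*Proof.* We may assume that $Y_1$ has finite support. Indeed, its conditional expectations on finer and finer finite partitions satisfy the same hypotheses and converge to it in $L_2$, and (2.1) passes to weak limits of the couplings.

We embed $Y_1$ by binary splitting, as in Dubins (1968). List the atoms $y_1,\ldots,y_r$ in order of nonincreasing length, and let $m_k$ be the conditional mean given $Y_1\in\{y_k,\ldots,y_r\}$. Then $m_1=0$, and for $k<r$ the point $m_k$ lies in the open segment between $y_k$ and $m_{k+1}$. From $m_k$ run a linear Brownian motion along this segment. Stop if it exits at $y_k$, and otherwise continue from $m_{k+1}$.

This gives a martingale $M_t=\int_0^te_s\,d\beta_s$, with $\beta$ a real Brownian motion and $|M_t|\le b$. Here $e_s$ is a unit vector up to a stopping time $\tau$ and is zero afterwards, and $M_\tau$ has the law of $Y_1$. Given the past at time $t$, the expectation of $(\tau-t)^+$ equals that of $|M_\tau|^2-|M_t|^2$, which is at most $b^2$. Iterating Markov's inequality gives

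$$\mathbb P(\tau>2kb^2)\le2^{-k},\qquad k\ge1. \tag{2.2}$$

Take $\ell$ independent copies and put $A_t=\sum_ie_t^{(i)}e_t^{(i)\top}$ and $\bar A_t=EA_t$. The sum of the copies has quadratic variation $\int A_t\,dt$. On an enlarged space it therefore equals $\int A_t^{1/2}dW_t$ for a $q$-dimensional Brownian motion $W$. Set $Z=\int_0^\infty\bar A_t^{1/2}dW_t$. Since $\int_0^\infty\bar A_t\,dt=\ell\Sigma$, this vector has the required law. The left side of (2.1) equals

$$\int_0^\infty E|(A_t^{1/2}-\bar A_t^{1/2})u|^2dt=2\int_0^\infty\big\langle(\bar A_t^{1/2}-E(A_t^{1/2}))u,\ \bar A_t^{1/2}u\big\rangle dt. \tag{2.3}$$

Fix $t$ and omit it from the notation. Put $D=A-\bar A$ and, for $s>0$, $R=(\bar A+s)^{-1}$. As $A$ is a sum of independent projections, $ED^2\preceq\bar A$. The identity

$$(A+s)^{-1}=R-RDR+RD(A+s)^{-1}DR$$

therefore yields

$$0\preceq E\big((A+s)^{-1}\big)-R\preceq s^{-1}R\bar AR\preceq(4s^2)^{-1}\mathrm{Id}.$$

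The same difference is also $\preceq s^{-1}\mathrm{Id}$. From the formula $\sqrt a=\pi^{-1}\int_0^\infty(s^{-1}-(a+s)^{-1})\sqrt s\,ds$ we obtain

$$\|\bar A^{1/2}-E(A^{1/2})\|\le\frac1\pi\int_0^\infty\min\big(s^{-1/2},s^{-3/2}/4\big)\,ds\le1.$$

Thus (2.3) is at most $2\int_0^\infty\langle\bar A_tu,u\rangle^{1/2}dt$. On $[0,2kb^2]$ use the Cauchy–Schwarz inequality and $\int\langle\bar A_tu,u\rangle dt\le\ell$. On the rest use $\langle\bar A_tu,u\rangle\le\ell\,\mathbb P(\tau\ge t)$ and (2.2). The resulting bound is $C\sqrt\ell\,(b\sqrt k+b^22^{-k/2})$, and $k=\lceil2\log_2b\rceil$ gives (2.1). ∎

The next result couples a given finite family well. On all other functions it does almost as well as an independent construction, which is what will produce the exact constant.

**Proposition 2.2** *Let $\mathcal A$ be a finite family of functions with $\sum_{g\in\mathcal A}g^2\le M^2$ everywhere. Let $0<\eta\le M$, $b=2M/\eta$ and $\delta^2=C_0b\sqrt{(\log b)/\ell}$. One can construct $X_1,\ldots,X_\ell$ and $B_1,\ldots,B_\ell$ so that*

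$$(E\Delta_\ell(f)^2)^{1/2}\le(\sqrt2+\delta)\sqrt{\ell\operatorname{Var}f},\qquad f\in L_2(P), \tag{2.4}$$

$$(E\Delta_\ell(g)^2)^{1/2}\le\sqrt\ell\,\big(\delta\sqrt{\operatorname{Var}g}+\sqrt2\,\eta\big),\qquad g\in\mathcal A. \tag{2.5}$$

*Proof.* Let $\mathbb H$ be the space of centered functions in $L_2(P)$, and write $\bar g=g-Pg$. Take the singular value decomposition of the map $c\mapsto\sum_gc(g)\bar g$ from $\mathbb R^{\mathcal A}$ to $\mathbb H$. It sends orthonormal vectors $c_i$ to $s_i\phi_i$, where the $\phi_i$ are orthonormal. Retain those $\phi_1,\ldots,\phi_q$ with $s_i>\eta$, and let $\Pi$ be the projection onto their span. Then $\|\bar g-\Pi\bar g\|_2\le\eta$ for $g\in\mathcal A$, and Bessel's inequality gives

$$\sum_{i\le q}\phi_i(z)^2\le\eta^{-2}\sum_{g\in\mathcal A}\bar g(z)^2\le b^2.$$

Apply Proposition 2.1 to $Y_k=(\phi_i(X_k))_{i\le q}$ and put $T_\ell(\phi_i)=Z_i$. On the orthogonal complement of the $\phi_i$ take $T_\ell$ independent of everything else. The $X_k$ given the $Y_k$, and the $B_k$ given their sum, are generated from their conditional laws. For $f\in\mathbb H$ we now have

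$$E\Delta_\ell(\Pi f)^2\le\delta^2\ell\|f\|_2^2,\qquad E\Delta_\ell(f-\Pi f)^2=2\ell\|f-\Pi f\|_2^2.$$

Both assertions follow from the triangle inequality. ∎

## 3. PROOFS OF MAIN RESULTS

Put $c_j=\sqrt{j2^j}$, which is of order $\sqrt{n\log n}$ for $n\in N_j$. For large $j$ divide $N_j$ into $j^2$ consecutive *pieces* $(m,m+\ell]$ with $\ell\asymp2^j/j^2$. Their left endpoints $m$ will be called the *grid points* of $N_j$.

We need two known results. For $S_n$, the first combines Talagrand (1994) with Proposition 2.1 of Giné and Guillou (2001). For $T_n$ it combines Dudley's entropy bound with Gaussian concentration; see Ledoux and Talagrand (1991).

**Fact 3.1** *Let $\mathcal D$ be pointwise measurable, with $|g|\le M$ and $\operatorname{Var}g\le s^2$ on $\mathcal D$, where $0<s\le M$. Suppose that $N(\varepsilon M,\mathcal D,L_2(Q))\le(A/\varepsilon)^V$ for all $Q$ and $0<\varepsilon\le1$, where $A\ge e$ and $V\ge1$. Then for $y\ge V\log(AM/s)$ and an absolute constant $C$,*

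$$\mathbb P\Big(\sup_{g\in\mathcal D}(|S_n(g)|+|T_n(g)|)>C(s\sqrt{ny}+My)\Big)\le Ce^{-y}.$$

**Fact 3.2** (Zaitsev (1987); see Fact 2.2 of Einmahl and Mason (1997)). *A sum $U$ of independent centered vectors in $\mathbb R^q$ of length at most $M$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that, for a given $\delta>0$, $\mathbb P(|U-Z|>\delta)\le C_q\exp(-\delta/(C_qM))$.*

**Lemma 3.1** *Let $0<\beta<1$ and $V\ge1$. Suppose that for large $j$ the classes $\mathcal D_j$ are pointwise measurable, are bounded by $2^{\beta j/2}$, and satisfy $N(u,\mathcal D_j,L_2(Q))\le(2^j/u)^V$ for all $Q$ and $0<u\le1$. Then for each $0<\varepsilon\le1$, with probability one,*

$$\limsup_{j\to\infty}c_j^{-1}\sup\big(|S_n(g)-S_m(g)|+|T_n(g)-T_m(g)|\big)\le C_V\varepsilon,$$

*where the supremum is over $g\in\mathcal D_j$ and $0\le m<n\le2^j$ with $(n-m)\operatorname{Var}g<\varepsilon^22^j$.*

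*Proof.* For each of the at most $4^j$ pairs $(m,n)$ apply Fact 3.1 with $M=2^{\beta j/2}$, $s^2=M^2\wedge(\varepsilon^22^j/(n-m))$ and $y=3Vj$. Since $My=o(c_j)$, the Borel–Cantelli lemma gives the claim. ∎

The entropy condition of Lemma 3.1 holds in particular for classes with $2^{O(j)}$ members.

### Proof of Theorem 1.3

*Step 1. The construction.* Let $\mathcal G_j^+=\bigcup_{j\le k\le j+\sqrt j}\mathcal G_k$. On finitely many initial blocks take the two sequences independent.

Suppose that they have been defined up to a grid point $m$ of $N_j$. Order $\mathcal G_j^+$ by decreasing $|\Delta_m(g)|$, with a fixed rule for ties. Let $\mathcal A_m$ be the longest initial segment, possibly empty, for which

$$H=\Big\{z:\sum_{g\in\mathcal A_m}g(z)^2>2^jj^{-10}\Big\}\quad\text{satisfies}\quad P(H)\le4^{-j}. \tag{3.1}$$

Generate the variables on the piece $(m,m+\ell]$ by Proposition 2.2, applied to $(g1_{H^c})_{g\in\mathcal A_m}$ with $M^2=2^jj^{-10}$ and $\eta=1/j$.

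There are only finitely many possible $\mathcal A_m$, so no question of measurability arises. Given the past, the new $X_i$ are i.i.d. $P$ and the new $B_i$ are independent bridges. Hence we obtain a construction.

In Proposition 2.2 we have $\delta^2=O(j^{-5/2})$. Moreover $P(g^21_H)\le2^{-j}$ for $g\in\mathcal G_j^+$. Write $D=\Delta_{m+\ell}-\Delta_m$, and $E_m$ for expectation given the past. Then $E_mD(f)=0$ and

$$E_mD(f)^2\le(2+o(1))\,\ell\operatorname{Var}f\quad(f\in L_2(P)),\qquad E_mD(g)^2=o(\ell)\quad(g\in\mathcal A_m), \tag{3.2}$$

with deterministic and uniform $o(\cdot)$ terms.

*Step 2. Exponential bounds.* Fix $\beta'\in(\beta,1)$ and $\omega>0$. Consider functions $f$ with $\operatorname{Var}f\le\omega$ and $\|f\|_\infty^2\le2^{\beta'j}$. Put $u_j=2^{j-\lceil\sqrt j/2\rceil}$. For large $j$, each piece in $(u_j,2^j]$ has length satisfying $\|f\|_\infty^2\le\ell\le C2^j/j^2$.

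Bounding the empirical and Gaussian increments separately and using the Cauchy–Schwarz inequality, we get $E_m\exp(2|D(f)|/\sqrt\ell)\le C_\omega$. For fixed $K$ and $|\theta|\le Kj/c_j$ we have $\theta\sqrt\ell\to0$. Taylor's formula therefore gives

$$E_me^{\theta D(f)}\le\exp\big(\tfrac12\theta^2(E_mD(f)^2+o(\ell))\big). \tag{3.3}$$

Since $u_j=o(2^j)$, Bernstein's inequality and the Gaussian tail bound show that $\mathbb P(|\Delta_{u_j}(f)|>\varepsilon c_j)$ is smaller than any power of $2^{-j}$, for each $\varepsilon>0$. Now fix $y>0$ and iterate (3.3) from $u_j$ to $m$ with $\theta=y\sqrt{(\log m)/m}/(2\omega)$. By (3.2), uniformly in $f$ and in the grid points $m$ of $N_j$,

$$\mathbb P\big(\Delta_m(f)>y\sqrt{m\log m}\big)\le2^{-(y^2/(4\omega)-o(1))j}. \tag{3.4}$$

Next take $g\in\mathcal G_j$ and a run of consecutive pieces in $(u_j,2^j]$. Let $R$ be the sum of $D(g)1\{g\in\mathcal A_m\}$ over the run. The indicators are determined by the past. So (3.2) and (3.3), with $\theta=\pm Kj/c_j$, give

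$$\mathbb P(|R|>\varepsilon c_j)\le2\exp(-K\varepsilon j+o(j)).$$

Here $K$ is arbitrary, and there are $2^{O(j)}$ choices of $g$ and of the run. The maximum over these choices therefore satisfies

$$\max|R|=o(c_j)\quad\text{a.s.} \tag{3.5}$$

*Step 3. Every function with a large error is selected.* Let $0<2\varepsilon<1-\beta$ and $\lambda=2\sqrt{\kappa+3\varepsilon}$. For a grid point $m$ of $N_j$ put

$$\mathcal B_m=\{g\in\mathcal G_j^+:|\Delta_m(g)|>\lambda\sqrt{m\log m}\}.$$

We claim that with probability one

$$\mathcal B_m\subset\mathcal A_m\quad\text{for all large grid points } m. \tag{3.6}$$

As $\mathcal B_m$ is an initial segment of our ordering, it suffices to show that it eventually satisfies (3.1).

Fix an integer $r>3/\varepsilon$, and then $\eta>0$ with $\lambda^2/(4(1+r\eta))>\kappa+2\varepsilon$. Call $g,g'$ *neighbors* if $g=g'$ or $|\operatorname{Cov}(g,g')|>\eta$. Suppose that no two of $g_1,\ldots,g_s\in\mathcal G_j^+$ are neighbors, where $s\le r$. For large $j$ each sum $f=\sum\pm g_i$ has variance at most $s(1+r\eta)$. If all the $g_i$ lie in $\mathcal B_m$, one of these $2^s$ sums satisfies $\Delta_m(f)>s\lambda\sqrt{m\log m}$. By (3.4), for large $j$,

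$$\mathbb P(g_1,\ldots,g_s\in\mathcal B_m)\le2^{-s(\kappa+2\varepsilon)j}. \tag{3.7}$$

Under (G.iv), the case $s=1$ gives $E\sum_{g\in\mathcal B_m}\|g\|_\infty^2\le2^{(1-\varepsilon)j}$. Then (3.6) follows from Markov's inequality and the Borel–Cantelli lemma, since $N_j$ has only $j^2$ grid points.

Now assume (G.ii) and (G.iii). For $j\le k\le j+\sqrt j$ set

$$\Psi_k(z)=\sum_{g\in\mathcal B_m\cap\mathcal G_k}g(z)^2,$$

and expand $E\Psi_k(z)^r$ as a sum over $r$-tuples from $\mathcal G_k$. In each tuple mark a maximal set of positions no two of which carry neighbors, and apply (3.7) to the marked entries.

Each unmarked entry is a neighbor of a marked one. By (G.i) and (G.ii), summing over it contributes a factor of at most $2^{(\beta+o(1))j}$. By (G.iii) and (3.7), each marked entry contributes at most $2^{(1-2\varepsilon+o(1))j}$. There are at most $2^r$ sets of marked positions, so for large $j$

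$$E\Psi_k(z)^r\le2^{r(1-\varepsilon)j}\quad\text{for all } z.$$

The inequalities of Minkowski and Markov, with Fubini's theorem, now give

$$E\,P\Big\{z:\sum_k\Psi_k(z)>2^jj^{-10}\Big\}\le j^{11r}2^{-r\varepsilon j}\le8^{-j}$$

for large $j$. Hence $\mathcal B_m$ violates (3.1) with probability at most $2^{-j}$, and (3.6) follows again.

*Step 4. Conclusion.* Let $g\in\mathcal G_j$ and $n\in N_j$, and let $m$ be the left endpoint of the piece containing $n$. Every piece in $(u_j,2^j]$ lies in some $N_i$ with $i\le j\le i+\sqrt i$, so that $g\in\mathcal G_i^+$.

Let $m'$ be the last grid point in $[u_j,m]$ with $|\Delta_{m'}(g)|\le\lambda\sqrt{m'\log m'}$, and put $m'=u_j$ if there is none. By Lemma 3.1, with probability one $\Delta_{u_j}(g)$ and all increments of $\Delta(g)$ within single pieces are uniformly $o(c_j)$. By (3.6), $g$ is selected on every piece between $m'$ and $m$, except possibly the first. Using (3.5) for those pieces, we obtain

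$$|\Delta_n(g)|\le\lambda\sqrt{n\log n}+o(c_j),$$

uniformly in $g$ and $n$. The construction does not depend on $\varepsilon$, so letting $\varepsilon\downarrow0$ proves (1.7). ∎

### A general lower bound

**Lemma 3.2** *Fix $q\ge1$, $\nu>0$ and $0<\beta<1$. For each $j$ let $(g_a)$ be a family of $2^{(\nu+o(1))j}$ functions with values in $\mathbb R^q$, satisfying $|g_a|^2\le2^{\beta j}$ for large $j$. Suppose that, uniformly, the covariance matrix of $g_a$ tends to $\mathrm{Id}$ and the cross-covariances of $g_a$ and $g_b$, $a\ne b$, are $O(j^{-10})$. If $y\in\mathbb R^q$, $|y|^2<2\nu$ and $\varepsilon>0$, then with probability one, for all large $j$ and $n\in N_j$,*

$$\#\{a:|S_n(g_a)/\sqrt{n\log n}-y|\le\varepsilon\}\ge n^{\nu-|y|^2/2-\varepsilon}.$$

*The same is true for $T_n$.*

*Proof.* Let $m$ be a grid point of $N_j$, and let $Q$ be the cube with center $y\sqrt{\log m}$ and side $j^{-1/2}$. Put $U_a=S_m(g_a)/\sqrt m$ and $Z_a=T_m(g_a)/\sqrt m$. Uniformly in $a$,

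$$p_a:=\mathbb P(Z_a\in Q)=m^{-|y|^2/2+o(1)}.$$

The densities of $Z_a$ and $(Z_a,Z_b)$ vary by at most a bounded factor over the concentric doubles of $Q$ and $Q\times Q$. Hence changing the side of $Q$ by $O(j^{-10})$ changes the corresponding probabilities by a factor $1+O(j^{-9})$. The arguments of these densities are $O(\sqrt j)$. So on $Q\times Q$ the joint density is $1+O(j^{-9})$ times the product of its marginals.

Apply Fact 3.2 in dimensions $q$ and $2q$ with $\delta=j^{-10}$. Its error probability is smaller than any power of $2^{-j}$. For $a\ne b$ we obtain

$$\mathbb P(U_a\in Q)=p_a(1+O(j^{-9})),\qquad \mathbb P(U_a\in Q,\ U_b\in Q)=p_ap_b(1+O(j^{-9})).$$

The number of $a$ with $U_a\in Q$ has mean $m^{\nu-|y|^2/2+o(1)}$. By Chebyshev's inequality it falls below half its mean with probability $O(j^{-9})$. This is summable over all grid points, and Lemma 3.1 takes us from $m$ to any $n$ in its piece. The argument for $T_n$ is the same, without Fact 3.2. ∎

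**Proposition 3.1** *Let $P$ be a law on $\mathbb R^d$, $d\ge1$. Let $(g_a)$ be as in Lemma 3.2 with $q=1$, and let $0\le\mu<\nu$. Assume also:*

*(i) the $g_a$ vanish outside a set $D_j$ contained in a fixed ball, they have Lipschitz constants at most $2^{O(j)}$ on $D_j$, and $2^jP(D_j)\le2^{(\mu+o(1))j}$;*

*(ii) in some Hilbert space containing the centered functions of $L_2(P)$ isometrically, there are orthonormal vectors $e_a$ with $\max_a\|g_a-Pg_a-e_a\|\to0$ as $j\to\infty$.*

*Then for every construction, with probability one,*

$$\liminf_{j\to\infty}\min_{n\in N_j}\max_a|\Delta_n(g_a)|/\sqrt{n\log n}\ge2\sqrt{\nu-\mu}.$$

*Proof.* Choose $s,\varepsilon>0$ with $s^2+4\varepsilon<\nu-\mu$, and let $n\in N_j$. By Markov's inequality, with probability one eventually at most $2^{(\mu+\varepsilon)j}$ of $X_1,\ldots,X_{2^j}$ lie in $D_j$.

Round these observations to a $2^{-Cj}$-net of $D_j$, with $C$ large. By (i), the vector $(S_n(g_a))_a$ is then within distance one, in the maximum norm, of one of at most $\exp(n^{\mu+2\varepsilon})$ deterministic vectors. For each of these vectors form the set of coordinates which are at least $(s-\varepsilon)\sqrt{n\log n}-1$. Let $\mathcal L_n$ be the deterministic list of those sets that have at least $n^{\nu-s^2/2-\varepsilon}$ elements. By Lemma 3.2, with probability one, for all large $n$,

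$$\text{some } \Gamma\in\mathcal L_n \text{ satisfies }\ \min_{a\in\Gamma}S_n(g_a)\ge(s-\varepsilon)\sqrt{n\log n}-2. \tag{3.8}$$

By (ii), the vector $(T_n(g_a)/\sqrt n)_a$ has the law of $(\xi_a+\zeta_a)_a$, where the $\xi_a$ are independent standard normal and the $\zeta_a$ are centered normal with variances tending uniformly to zero. Thus $\mathbb P(\max_a|\zeta_a|>\varepsilon\sqrt{\log n})$ is summable in $n$. For large $n$ we also have

$$\mathbb P\Big(\min_{a\in\Gamma}\xi_a>-s\sqrt{\log n}\ \text{ for some }\Gamma\in\mathcal L_n\Big)\le\exp\big(n^{\mu+2\varepsilon}-n^{\nu-s^2-2\varepsilon}\big),$$

which is summable as well. Hence with probability one, for all large $n$,

$$\text{every } \Gamma\in\mathcal L_n \text{ satisfies }\ \min_{a\in\Gamma}T_n(g_a)\le-(s-\varepsilon)\sqrt{n\log n}. \tag{3.9}$$

Statement (3.8) concerns only the $X_i$, and (3.9) only the $B_i$, so both hold in every construction. Together they give $\max_a\Delta_n(g_a)\ge2(s-\varepsilon)\sqrt{n\log n}-2$. Let $\varepsilon\downarrow0$ and $s\uparrow\sqrt{\nu-\mu}$. ∎

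### Proof of Corollary 1.2

For the upper bound apply Theorem 1.3 to $\mathcal G_j=\{g_a:a\le2^{(1+\kappa)j}\}$, which satisfies (G.i) and (G.iv). For the lower bound we may take $\kappa>0$. The cosines are centered and orthonormal. So Proposition 3.1 applies to those with $a\le2^{(1+\kappa)(j-1)}$, with $D_j=[0,1]$, $\mu=1$ and $\nu=1+\kappa$. ∎

### The geometry of the windows

From now on we assume (A) and (F), and $\nu,\mu$ are given by (1.4). Write $|A|$ for the volume of a set $A$. For $w=(t,h)$ the map

$$U_wf=f(h^{-1}(\cdot-t))/\sqrt{|J|\,|\det h|}$$

is an isometry from $L_2(du/|J|)$ onto $L_2(\mathbb R^d)$. By (A.i), as $\|h\|\to0$,

$$\|(f_w-Pf_w)\sqrt p-U_wf\|_2\to0, \tag{3.10}$$

uniformly for $t$ near $I$ and for uniformly bounded $f$ supported in $J$. Moreover $\|f_w\|_\infty^2\le C/|\det h|$.

Suppose that $f,f'$ are two such functions and that the windows $w,w'$ have regions $A=t+hJ$ and $A'=t'+h'J$. Then

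$$|\operatorname{Cov}(f_w,f'_{w'})|\le C\frac{|A\cap A'|}{\sqrt{|A||A'|}}+C\sqrt{|A||A'|}. \tag{3.11}$$

**Lemma 3.3** *There are sets $\mathcal V_j$ of at most $2^{(\nu+o(1))j}$ pairs $(t,h)$, on which uniformly $\operatorname{dist}(t,I)+\|h\|\to0$ and $|\det h|\ge2^{-(\gamma+o(1))j}$, and finite classes $\mathcal G_j$, with the following properties.*

*(a) To each $w\in\mathcal W_n$, $n\in N_j$, corresponds a $w'\in\mathcal V_j$, and to each such $w$ and $f\in\mathcal F$ a $g\in\mathcal G_j$, so that $\operatorname{Var}(f_w-f_{w'})$ and $\operatorname{Var}(f_w-g)$ tend to zero uniformly.*

*(b) The classes $\sigma^{-1}\mathcal G_j$ satisfy (G.i)–(G.iii) with $\kappa=(\nu-\mu)^+$.*

*Proof.* Take $x=0$, and put $\rho=\max_{n\in N_j}\rho_n$ and $v=\min_{n\in N_j}v_n$. Let $\mathfrak m(dh)=dh/|\det h|^d$ be Haar measure on the invertible matrices.

The set $\{\|h\|\le1,\ |\det h|\le s\}$ has Lebesgue measure at most $Cs$. To see this, compare with a standard Gaussian matrix. Its absolute determinant is a product of independent chi variables $\chi_1\cdots\chi_d$, where $\chi_1$ has a bounded density and $E\chi_i^{-1}<\infty$ for $i\ge2$. Summing over dyadic ranges of the determinant and rescaling, we find for $d\ge2$

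$$\mathfrak m\{\|h\|\le r,\ |\det h|\ge s\}\le C(r^d/s)^{d-1}. \tag{3.12}$$

Fix $0<\delta<1$ for the moment, and let $O=\{k:\|k-\mathrm{Id}\|<\delta,\ \|k^{-1}-\mathrm{Id}\|<\delta\}$. Choose a maximal set $\Lambda$ for which the sets $hO$, $h\in\Lambda$, are disjoint. The sets $hO^2$ then cover the group. Put

$$\Lambda_j=\{h\in\Lambda:\|h\|\le4\rho,\ |\det h|\ge4^{-d}v\}.$$

By (3.12), $\#\Lambda_j\le C_\delta(\rho^d/v)^{d-1}$.

If $I$ is a point, let $\mathcal V_j=\{0\}\times\Lambda_j$. If $I$ is a ball, let $\mathcal V_j$ consist of all $(t,h)$ with $h\in\Lambda_j$, $t\in\delta h\mathbb Z^d$ and $\operatorname{dist}(t,I)\le4d\rho$. There are then at most $C_\delta/v$ centers for each $h$. In both cases $\#\mathcal V_j\le C_\delta2^{(\nu+o(1))j}$.

By (F.ii), $\mathcal F$ is totally bounded in $L_2(P_0)$. Let $\mathcal F_\delta\subset\mathcal F$ be a finite $\delta$-net and define

$$\mathcal G_j=\big\{f_w1\{|\cdot-t|\ge\delta\|h\|\}:\ f\in\mathcal F_\delta,\ w=(t,h)\in\mathcal V_j\big\}.$$

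*Approximation.* Each $w\in\mathcal W_n$ has the form $(t'+h's,\,h'k)$ with $w'=(t',h')\in\mathcal V_j$, $k\in O^2$ and $|s|\le\delta\sqrt d$. Affine changes of variable act continuously on $L_2$, and uniformly so on a totally bounded set. Hence $\sup_f\|U_wf-U_{w'}f\|_2\to0$ uniformly as $\delta\to0$. Also, the deleted set $\{u\in J:|hu|<\delta\|h\|\}$ lies in a slab of width $2\delta$. By (3.10), the upper limits of the variances in (a) therefore tend to zero with $\delta$. Condition (G.i) follows from (3.10) and $\gamma<1$.

*Condition (G.ii).* Let $s_1,\ldots,s_d$ be the singular values of $h^{-1}h'$. Mapping $A$ to the unit ball and enclosing the intersection in a box, we see that

$$\frac{|A\cap A'|}{\sqrt{|A||A'|}}\le C\prod_i\min(s_i,1/s_i)^{1/2}.$$

By (3.11), for large $j$ a covariance exceeding $\eta$ in absolute value confines $h^{-1}h'$ to a compact set of invertible matrices, and forces $A'$ to meet $A$. Given $(t,h)$, this leaves at most $C_{\delta,\eta}$ choices of $(t',h')\in\mathcal V_j$.

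*Condition (G.iii).* If $I$ is a ball, then for each $h\in\Lambda_j$ a point $z$ lies in at most $C_\delta$ of the regions $t+hJ$. So

$$\sum_{g\in\mathcal G_j}g(z)^2\le C_\delta\,\#\Lambda_j/v\le C_\delta2^{(\nu+o(1))j},$$

which suffices because $\mu=1$.

If $I$ is a point, the sum vanishes unless $0<|z|\le4\rho$. Replacing each $h\in\Lambda_j$ by an average over $hO$, we bound it by

$$C_\delta\int|\det k|^{-1}\,1\{z\in2kJ,\ \|k\|\le2|z|/\delta,\ |\det k|\ge8^{-d}v\}\,\mathfrak m(dk).$$

This integral is unchanged when $z$ is rotated, so we may average over the sphere of radius $|z|$. The convex set $2kJ$ contains the cone from the origin over its intersection with that sphere. It therefore covers a fraction at most $2^d|\det k|/|z|^d$ of the sphere. By (3.12) and $d\ge2$, the sum is at most

$$C_\delta|z|^{-d}(|z|^d/v)^{d-1}\le C_\delta\rho^{-d}(\rho^d/v)^{d-1}=C_\delta2^{(1+\nu-\mu+o(1))j}.$$

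Finally, let $\delta=\delta_j\to0$ so slowly that the constants $C_\delta$ and $C_{\delta,\delta}$ are $2^{o(j)}$. ∎

**Lemma 3.4** *For large $j$ there are sets $\mathcal S_j\subset\bigcap_{n\in N_j}\mathcal W_n$ of $2^{(\nu+o(1))j}$ windows such that, for any bounded $f,f'$ supported in $J$:*

*(a) $\operatorname{Cov}(f_w,f'_{w'})=O(j^{-10})$ uniformly for distinct $w,w'\in\mathcal S_j$;*

*(b) if $P_0f^2=1$, the family $(f_w)_{w\in\mathcal S_j}$ satisfies condition (ii) of Proposition 3.1.*

*Proof.* This time put $\rho=\min_{n\in N_j}\rho_n$ and $v=\max_{n\in N_j}v_n$, and let

$$b=v/\rho^d=2^{-(\gamma-d\alpha+o(1))j}.$$

Choose a set $\Theta$ of unit vectors, with $\#\Theta\asymp(j^{10}b)^{1-d}$, whose lines make angles at least $j^{10}b$ with each other. Let $R_\theta$ be a rotation taking the first coordinate vector to $\theta$, and put

$$h_\theta=\rho R_\theta\operatorname{diag}(b,1,\ldots,1),\qquad \mathcal S_j=\{(t,h_\theta):\theta\in\Theta,\ t\in I\cap(x+jh_\theta\mathbb Z^d)\}.$$

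Then $\|h_\theta\|=\rho$ and $\det h_\theta=v$. For each $\theta$ there is one center if $I$ is a point, and there are $\asymp j^{-d}/v$ centers if $I$ is a ball. This gives the stated cardinality.

Distinct regions with the same $\theta$ are disjoint. Two regions with different directions have diameter $2\rho$ and lie in slabs of width $2\rho b$ meeting at an angle of at least $j^{10}b$. Their intersection thus has volume at most

$$C(\rho b)^2\rho^{d-2}/(j^{10}b)=Cvj^{-10}.$$

Now (a) follows from (3.11).

For (b), embed the centered functions of $L_2(P)$ in $L_2(\mathbb R^d)$ by multiplying by $\sqrt p$. Given $\varepsilon>0$, choose a real Schwartz function $\varphi$ of norm one in $L_2(du/|J|)$, within $\varepsilon$ of $f$, whose Fourier transform has compact support in $\{\xi:\xi_1\ne0\}$.

For $w=(t,h_\theta)$, the Fourier transform of $U_w\varphi$ vanishes unless $h_\theta^\top\xi\in\operatorname{supp}\hat\varphi$. It is therefore supported in a double cone of aperture at most $C_\varphi b$ about $\theta$. For large $j$ these cones are disjoint, so windows with different directions give orthogonal functions.

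For a common direction, the off-diagonal inner products are of the form $\langle\varphi,\varphi(\cdot-jk)\rangle$ with $k\in\mathbb Z^d\setminus\{0\}$. The sum of their absolute values over $k$ tends to zero. Hence the Gram matrix $\Sigma$ of $(U_w\varphi)_{w\in\mathcal S_j}$ satisfies $\|\Sigma-\mathrm{Id}\|\to0$. The vectors

$$e_w=\sum_{w'}(\Sigma^{-1/2})_{ww'}U_{w'}\varphi$$

are orthonormal, and $\|e_w-U_w\varphi\|_2\le\|\Sigma^{1/2}-\mathrm{Id}\|\to0$. Using (3.10) and letting $\varepsilon\to0$ slowly proves (b). ∎

### Proof of Theorem 1.2

(a) Apply Theorem 1.3 to the classes $\sigma^{-1}\mathcal G_j$ of Lemma 3.3. Fix $\beta\in(\gamma,1)$. By (F.ii), the differences of members of

$$\{c\phi:\ 0\le c\le2^{\beta j/2},\ \phi\in\mathcal F^*\}\cup\mathcal G_j \tag{3.13}$$

satisfy the hypotheses of Lemma 3.1, with a slightly larger $\beta$. The functions $f_w-g$ of Lemma 3.3(a) are such differences, and their variances tend uniformly to zero. So with probability one $\Delta_n(f_w-g)=o(c_j)$ uniformly, and (1.5) follows from (1.7).

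(b) We may assume $\nu>\mu$. Let $0<\varepsilon<\sigma/2$ be small. Choose $f\in\mathcal F$ with $(P_0f^2)^{1/2}>\sigma-\varepsilon$, and a Lipschitz function $f'$ supported in $J$ with $P_0(f-f')^2<\varepsilon^2$. Put $\sigma'=(P_0f'^2)^{1/2}$, so that $\sigma'>\sigma-2\varepsilon$.

Let $D_j$ be the closed $\rho$-neighborhood of $I$, with $\rho$ as in Lemma 3.4. Then $2^jP(D_j)\le2^{(\mu+o(1))j}$. By (3.10) and Lemma 3.4, Proposition 3.1 applies to $(f'_w/\sigma')_{w\in\mathcal S_j}$.

By Lemma 3.1, with probability one eventually

$$\max_{n\in N_j}\max_{w\in\mathcal S_j}|\Delta_n(f_w-f'_w)|\le C\varepsilon c_j,$$

where $C$ does not depend on $\varepsilon$. The lower limit in (1.6) is therefore at least $2(\sigma-2\varepsilon)\sqrt{\nu-\mu}-C\varepsilon$. Let $\varepsilon\downarrow0$. ∎

Corollary 1.1 follows at once from Theorem 1.2 and (1.4).

### Proof of Theorem 1.1

Fix a small $\varepsilon>0$ and a finite $\varepsilon$-net $\mathcal F_\varepsilon\subset\mathcal F$ in $L_2(P_0)$. Let $f^1,\ldots,f^q$ be an orthonormal basis of its span, and put

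$$\xi_n(w)=\sum_{i=1}^qL_n(f^i,w)f^i/\sqrt{2\nu\log n}.$$

Replace each $f$ by a nearest element of the net, and apply Lemma 3.1 to the differences from (3.13). With probability one, for large $j$, all $n\in N_j$ and all $w\in\mathcal V_j\cup\mathcal S_j$,

$$\sup_{f\in\mathcal F}\Big|\frac{L_n(f,w)}{\sqrt{2\nu\log n}}-P_0(f\xi_n(w))\Big|\le C\varepsilon+\varepsilon\|\xi_n(w)\|_2, \tag{3.14}$$

where $C$ does not depend on $\varepsilon$.

Let $\psi$ be a unit vector of the span and let $m$ be a grid point of $N_j$. By (3.10) and Bernstein's inequality, uniformly in $w\in\mathcal V_j$,

$$\mathbb P\big(P_0(\psi\,\xi_m(w))>1+\varepsilon\big)\le m^{-(1+\varepsilon)^2\nu+o(1)}.$$

This is summable over $w\in\mathcal V_j$ and all grid points. Take a finite $\varepsilon$-net of unit vectors $\psi$, and use Lemma 3.1 within the pieces. With probability one we eventually have

$$\max_{n\in N_j}\max_{w\in\mathcal V_j}\|\xi_n(w)\|_2\le1+C\varepsilon.$$

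By Lemmas 3.1 and 3.3(a), replacing $w\in\mathcal W_n$ by $w'\in\mathcal V_j$ changes $L_n(\cdot,w)$ by $o(\sqrt{\log n})$ uniformly. Together with (3.14), this shows that every element of the set in Theorem 1.1 is eventually within $C\varepsilon$ of $\mathcal K$.

Conversely, let $P_0\xi^2\le1$. Projecting $\xi$ onto the span changes the functional $f\mapsto P_0(f\xi)$ by at most $\varepsilon$. By (3.10) and Lemma 3.4(a), Lemma 3.2 applies to $(f^1_w,\ldots,f^q_w)$, $w\in\mathcal S_j$. Use it for all $y$ such that $y/\sqrt{2\nu}$ belongs to a fixed finite $\varepsilon$-net of the open unit ball of $\mathbb R^q$. By (3.14), with probability one, for all large $n$ every element of $\mathcal K$ is within $C\varepsilon$ of $L_n(\cdot,w)/\sqrt{2\nu\log n}$ for some $w\in\mathcal S_j\subset\mathcal W_n$.

Letting $\varepsilon\downarrow0$ proves the assertion for $L_n$. The proof for $G_n$ is the same, with the Gaussian tail bound in place of Bernstein's inequality. ∎
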